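# LIMITS OF HERITABILITY ESTIMATION FROM SUMMARY STATISTICS WITH UNKNOWN SAMPLE OVERLAP BETWEEN SNPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a genome-wide meta-analysis, different SNPs are often measured on different individuals. Per-SNP sample sizes may be published, but the overlaps between SNPs rarely are. We determine what this omission costs when estimating heritability. We work in the Gaussian model behind the "Regression with Summary Statistics" (RSS) likelihood, with known linkage disequilibrium (LD) among $p$ SNPs, each measured on at least half the sample.

For a Gaussian polygenic prior, summable LD and a shrinking neighborhood of regular parameter values, we find the asymptotic length, including the constant, of the shortest fixed-length equal-tailed confidence interval. The answer changes when the undocumented missing fraction at each SNP is of order $p^{-1/2}$. Well below this level, the precision of the RSS likelihood is attainable. Well above it, for a class of LD matrices that includes Markov LD and dense blocks, no method improves on LD score regression with generalized least squares weights. The variance can then be inflated by a factor approaching the LD block size. Releasing one null GWAS limits this factor to two.

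Without a prior, we find the minimax rate up to universal constants, for equal per-SNP sample sizes and every LD matrix whose mean variance inflation factor is at least two. This rate involves a maximum cut of a graph built from the LD matrix.

**Key words and phrases:** Summary statistics; meta-analysis; sample overlap; heritability; LD score regression; minimax lower bound.

# 1. Introduction

Suppose that a standardized trait depends linearly on $p$ standardized genotypes, with coefficients $\boldsymbol\beta$ and LD matrix $R=(r_{jk})$. A genome-wide association study (GWAS) of $n$ individuals reports the single-SNP estimates $\hat{\boldsymbol\beta}$. With $\mathbf z:=\sqrt n\hat{\boldsymbol\beta}$, the RSS likelihood of Zhu and Stephens (2017) takes the form

$$\mathbf z\mid\boldsymbol\beta\sim\mathcal N(\sqrt nR\boldsymbol\beta,\;R).\tag{1.1}$$

The covariance in (1.1) requires every SNP to be measured on the same people. In a meta-analysis, cohorts use different arrays and filters, and the covariance then depends on how many people each pair of SNPs shares. Zhu and Stephens (2017, Section 5.1) observe that these overlaps are the input needed to correct (1.1). They ask that studies release at least the sample size at each SNP. In their height data, 35% of the SNPs were not computed from the whole sample, and the overlaps were unavailable. This leads to our question: *given the sample sizes but not the overlaps, how much of the precision of RSS can any method recover?*

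The question bears on a common choice. LD score regression [Bulik-Sullivan et al. (2015)] uses only the squares $z_j^2$. RSS, and later methods that model the joint distribution of $\mathbf z$ [e.g., Ning, Pawitan and Shen (2020), Li, Mazumder and Lin (2023)], also use the products $z_jz_k$ and gain precision from them. We show when this gain can be kept.

Under a Gaussian prior and the regularity conditions of Section 3.1, a product $z_jz_k$ is usable if $|r_{jk}|$ times the smaller of the two missing fractions is well below $p^{-1/2}$. It is of no use if that quantity is well above $p^{-1/2}$. When nearly all SNPs have missing fractions well above $p^{-1/2}$, and the LD satisfies one further condition, efficiently weighted LD score regression is asymptotically optimal among all procedures. For a million SNPs, $p^{-1/2}$ is 0.1%. Without a prior, unknown overlaps can rule out consistent estimation altogether (Section 4).

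Several empirical studies report that unequal sample sizes harm polygenic prediction and fine mapping [Lloyd-Jones et al. (2019), Privé et al. (2022), Kanai et al. (2022)]. They assess particular methods and do not give limits for all methods. Theory for LD score regression concerns consistency and asymptotic normality [Xue and Zhao (2023), Azriel, Davenport and Schwartzman (2025)]. The closest lower bounds are those of Verzelen and Gassiat (2018), for explained variance with individual-level data, and Li, Cai and Li (2022), for sparse regression with an external LD panel. Both assume a common sample for all covariates. To our knowledge, neither a lower bound for unknown overlaps between SNPs nor this optimality property of LD score regression has been given before.

All proofs are in Appendix A.

# 2. Summary data from different individuals

For symmetric matrices, write $\langle A,B\rangle:=\operatorname{tr}(AB)$, and let $A\circ B$ be the entrywise product. The spectral norm, Frobenius norm and largest absolute row sum are $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$. Let $\bar R:=(|r_{jk}|)$, with matrix powers $\bar R^2$ and $\bar R^4$. Put $\zeta:=\Phi^{-1}(0.975)$, where $\Phi$ is the standard normal distribution function.

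A *design* assigns to each set of SNPs the fraction of the sample in which exactly that set is measured. We allow arbitrary real fractions; Appendix A.8 treats rounding to whole individuals. Let $q_{jk}$ be the fraction measured at both $j$ and $k$, let $q_j:=q_{jj}$, and let $Q:=(q_{jk})$. The analyst knows $n$, $R$ and the $q_j$, which we assume are at least $1/2$. Let $\mathcal Q$ be the compact convex set of matrices $Q$ arising from designs with these $q_j$.

The estimates at SNPs $j$ and $k$ are averages that share $nq_{jk}$ individuals. The approximation leading to (1.1) therefore gives

$$\mathbf z\mid\boldsymbol\beta\sim\mathcal N\big(\sqrt nR\boldsymbol\beta,\;\Omega(Q)\big),\qquad \Omega(Q)_{jk}:=\frac{r_{jk}\,q_{jk}}{q_jq_k};\tag{2.1}$$

compare Zhu and Stephens (2017, Section 5.1) and Zhang et al. (2016). We take (2.1) as our model. All the losses below thus arise even when the normal approximation and the LD matrix are exact.

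We measure precision by interval length. For a target $\psi$ and a parameter set, call an interval *valid* if, at every parameter value, it lies above $\psi$ with probability at most 0.025 and below $\psi$ with probability at most 0.025. Define

$$\Lambda:=\inf\{\ell:\text{some valid interval has nonrandom length }\ell\}.\tag{2.2}$$

The location of the interval may be any function of the data, so filtering and diagnostics are allowed.

## 2.1. Intuition

Take two SNPs with correlation $r$ and independent effects of variance $\tau/n$. Then

$$\mathrm E z_1^2=\tau(1+r^2)+\frac1{q_1},\qquad \mathrm Ez_1z_2=2\tau r+\frac{r\,q_{12}}{q_1q_2}.$$

The first moment does not involve the overlap. In the second, a change in $\tau$ can be offset by a change in $q_{12}$. The sample sizes tell us only that

$$q_j+q_k-1\le q_{jk}\le\min(q_j,q_k),\tag{2.3}$$

a range of length $\min(1-q_j,1-q_k)$. Averaging across the genome reduces sampling error to order $p^{-1/2}$, but it does not shorten this range.

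For general LD there are two obstacles to making this precise. The $q_{jk}$ cannot be varied separately, because they must come from one design. Also, offsetting a change at a weakly correlated pair may require a large change in its overlap.

## 2.2. Connection with previous work

Our general formula uses the duality between moduli of continuity and bias–variance trade-offs of Donoho (1994). Armstrong and Kolesár (2021) use this duality for approximately valid moment conditions. The unbiased quadratic estimators below are of the kind studied by Rao (1971). To overcome the two obstacles, we use the common-shock construction of correlated binary variables [Park, Park and Shin (1996)] and polynomial approximation of an inverse operator [as in Demko, Moss and Smith (1984)]. The estimator in Section 4 is a standard one [Dicker (2014), Shi, Kichaev and Pasaniuc (2016)]. What is new there is its rate under unknown overlaps and the matching lower bound.

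# 3. Inference under a polygenic prior

## 3.1. Prior specification

Integrating a centered Gaussian prior out of (2.1) gives a model of the form

$$\mathbf z\sim\mathcal N\big(\mathbf 0,\;G(\boldsymbol\tau)+\Omega(Q)\big),\qquad G(\boldsymbol\tau):=\sum_{i=1}^d\tau_iG_i,\tag{3.1}$$

with known symmetric matrices $G_i$. The target is $\psi:=\mathbf a^\top\boldsymbol\tau$, where $d$ and $\mathbf a\ne\mathbf 0$ are fixed.

The basic case is $\beta_j\sim\mathcal N(0,h/p)$ independently, where $h$ is the heritability. Then $d=1$, $G_1=R^2$ and $\psi=\tau=nh/p$. Effect variances that depend on allele frequency or annotations give $G_i=R\operatorname{diag}(\mathbf f_i)R$. A component $G_i=I$ supplies an intercept for confounding.

Fix a reference point $(\boldsymbol\tau_0,Q_0)$ with $Q_0\in\mathcal Q$, and put $V_0:=G(\boldsymbol\tau_0)+\Omega(Q_0)$. The parameter set is

$$\|\boldsymbol\tau-\boldsymbol\tau_0\|\le\delta,\qquad Q\in\mathcal Q_\rho:=(1-\rho)Q_0+\rho\mathcal Q .$$

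Here $\rho\in(0,1]$ is the fraction of the sample whose design is undocumented. When $\rho=1$, only the sample sizes are known. The *undocumented missing fraction* at SNP $j$ is

$$\epsilon_j:=\rho(1-q_j),\qquad \bar\epsilon:=\max_j\epsilon_j .$$

We let $p\to\infty$ and assume the following for a constant $C$.

- **(C1)** $\|R\|_\infty\le C$ and $|(G_i)_{jk}|\le C(\bar R^2)_{jk}$. Also $\sum_jG(\mathbf t)_{jj}^2\ge p\|\mathbf t\|^2/C$ for all $\mathbf t\in\mathbb R^d$.
- **(C2)** $\|\boldsymbol\tau_0\|\le C$ and $V_0\succeq I/C$.
- **(C3)** $\bar\epsilon\to0$, $\delta\to0$ and $\delta\sqrt p\to\infty$.

The last part of (C1) says that the LD scores $(G_i)_{jj}$ are not collinear. It is automatic in the basic case.

These conditions cover small missing rates with $\rho=1$. They also cover fixed missing rates with $\rho\to0$, and the resulting lower bounds apply to any larger set of designs. The matrix $R$ may be singular. For example, independent missingness gives $\Omega(Q_0)=R+\operatorname{diag}\{(1-q_j)/q_j\}$, which is uniformly positive definite when the missing rates are bounded away from zero.

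## 3.2. The shortest interval

Consider statistics $\mathbf z^\top A\mathbf z$ with $A$ in

$$\mathcal A:=\{A\text{ symmetric}:\langle A,G_i\rangle=a_i,\ i=1,\dots,d\}.$$

Their mean is $\psi+\langle A,\Omega(Q)\rangle$. Their standard deviation at the reference point, and the width of the range of their bias, are

$$\sigma(A):=\{2\operatorname{tr}(AV_0AV_0)\}^{1/2},\qquad \operatorname{osc}(A):=\max_{Q,Q'\in\mathcal Q_\rho}\langle A,\Omega(Q)-\Omega(Q')\rangle .$$

These two quantities determine the best precision of all procedures.

**Proposition 3.1.** *Under (C1)–(C3), $\Lambda/\omega\to1$, where*

$$\omega:=\min_{A\in\mathcal A}\{\operatorname{osc}(A)+2\zeta\sigma(A)\}.\tag{3.2}$$

The proof also restricts intervals of random length. For each fixed $x<1$, every valid interval has length at least $x\omega$ with probability bounded away from zero, at some parameter value.

## 3.3. Which pairs of SNPs can be used

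Formula (3.2) involves a maximum over all designs. The next result replaces it by a rule for each pair. For $j\ne k$, put

$$u_{jk}:=|r_{jk}|\min(\epsilon_j,\epsilon_k).$$

For a symmetric set $S$ of index pairs that contains the diagonal, define

$$\sigma_S:=\min\{\sigma(A):A\in\mathcal A,\ A_{jk}=0\text{ for }(j,k)\notin S\}.$$

This is the best standard error obtainable from a linear combination of the products indexed by $S$, when the overlaps are known.

**Proposition 3.2.** *Assume (C1)–(C3).*

*(a) If $\sqrt p\,u_{jk}\to0$ uniformly over the off-diagonal pairs in $S$, then $\Lambda\le(1+o(1))\,2\zeta\sigma_S$.*

*(b) If $\sqrt p\,u_{jk}\to\infty$ uniformly over the pairs outside $S$, then $\Lambda\ge(1-o(1))\,2\zeta\sigma_S$. This remains true if the analyst is told $q_{jk}$ for every $(j,k)\in S$.*

For example, suppose that the nonzero correlations are bounded away from zero, some SNPs are complete, and the others have $\epsilon_j\gg p^{-1/2}$ uniformly. Then both parts apply to the same $S$. An optimal method uses the squares, the products involving a complete SNP, and the products of uncorrelated SNPs.

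## 3.4. Connection with LD score regression

Let $\sigma_{\rm rss}$ be $\sigma_S$ when $S$ contains all pairs, and let $\sigma_{\rm ldsc}$ be $\sigma_S$ when $S$ is the diagonal. The generalized least squares formula gives

$$\sigma_{\rm rss}^2=\mathbf a^\top J^{-1}\mathbf a,\qquad J_{il}:=\tfrac12\operatorname{tr}(V_0^{-1}G_iV_0^{-1}G_l),$$

$$\sigma_{\rm ldsc}^2=2\,\mathbf a^\top\{L^\top(V_0\circ V_0)^{-1}L\}^{-1}\mathbf a,\qquad L_{ji}:=(G_i)_{jj}.$$

The first is the information bound for the RSS likelihood with known overlaps. The second is the variance from regressing $z_j^2-1/q_j$ on the LD scores $L$, with weight matrix $(V_0\circ V_0)^{-1}$. We call this *efficiently weighted LD score regression*. It is unbiased under every design.

Our main result needs one more condition. Roughly, SNPs joined by a short chain of correlations must themselves be correlated.

- **(C4)** For every sequence $g\to0$, $\ \sum_{(j,k):\,|r_{jk}|<g}\{(\bar R^4)_{jk}\}^2=o(p)$.

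This holds for dense blocks, meaning independent blocks of bounded size whose internal correlations are bounded away from zero. It also holds for Markov LD, where $r_{jk}=\prod_{i=j}^{k-1}r_{i,i+1}$ for $j<k$ and $|r_{i,i+1}|\le\bar r<1$ (Appendix A.4).

**Proposition 3.3.** *Assume (C1)–(C3).*

*(a) If $\sqrt p\,\bar\epsilon\to0$, then $\Lambda/(2\zeta\sigma_{\rm rss})\to1$.*

*(b) If (C4) holds and $\sqrt p\,\epsilon_j\to\infty$ uniformly over all but $o(p)$ SNPs, then $\Lambda/(2\zeta\sigma_{\rm ldsc})\to1$. Efficiently weighted LD score regression attains this length. The conclusion is unchanged if the overlaps of any $o(p)$ prespecified pairs are published.*

In case (b), therefore, no correction of RSS based on sample sizes can be both valid and asymptotically more precise than this regression. The loss can be large.

**Proposition 3.4.** *In the basic case, let $R$ be positive definite and block diagonal, with blocks of size at most $b$. Compute both variances at $V_0=\tau_0R^2+R$ with $\tau_0\ge0$, the limit for small missing rates. Then*

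$$1\le\sigma_{\rm ldsc}^2/\sigma_{\rm rss}^2\le b,$$

*and the supremum of this ratio over $R$ and $\tau_0$ is $b$.*

# 4. Inference without a prior

We now treat $\boldsymbol\beta$ as fixed. The target is the proportion of variance explained (PVE), $\psi=\boldsymbol\beta^\top R\boldsymbol\beta$. Let $\Lambda_{\rm fix}$ be the length (2.2) in model (2.1), over all $Q\in\mathcal Q$ and all $\boldsymbol\beta$ with $\psi\le1$.

For $\mathbf s\in\{-1,1\}^p$, put $D_s:=\operatorname{diag}(\mathbf s)$ and $M_s:=R^{-1/2}D_sRD_sR^{-1/2}$. Define

$$T(R):=\max_{\mathbf s}\operatorname{tr}M_s,\qquad K(R):=\max_{\mathbf s}\|M_s\|.$$

**Proposition 4.1.** *Let $q_j=1-\epsilon$ for all $j$, with $0\le\epsilon\le1/2$. Let $R$ be any positive definite correlation matrix with $\operatorname{tr}R^{-1}\ge2p$. For every $n$, up to universal constant factors,*

$$\Lambda_{\rm fix}\asymp\min\left\{1,\ \frac{\sqrt p}{n}+\sqrt{\frac{1+\epsilon K(R)}{n}}+\frac{\epsilon\,T(R)}{n}\right\}.\tag{4.1}$$

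The assumption on $R$ says that the variance inflation factors $(R^{-1})_{jj}$ average at least two. Conditions (C1)–(C4) are not needed. Since $K(R)\le T(R)$, valid intervals can shrink to zero length if and only if $n\gg\sqrt p+\epsilon T(R)$. With complete data, $n\gg\sqrt p$ suffices.

Expanding the trace shows that $T(R)$ is determined by a maximum cut:

$$T(R)=p+4\max_{X\subseteq\{1,\dots,p\}}\ \sum_{j\in X,\,k\notin X}\{-r_{jk}(R^{-1})_{jk}\}.\tag{4.2}$$

In the design used for the lower bound, one cohort lacks the SNPs on one side of the cut and another cohort lacks those on the other side. For Markov LD, $R^{-1}$ is tridiagonal and the best cut separates odd from even SNPs, so

$$T(R)=p+4\sum_{j<p}\frac{r_{j,j+1}^2}{1-r_{j,j+1}^2}.\tag{4.3}$$

# 5. Practical issues

## 5.1. Size of the threshold

For exchangeable blocks, the whole transition from RSS to LD score regression has a closed form. Write

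$$\sigma^*(F):=\{\tfrac12\operatorname{tr}(V_0^{-1}FV_0^{-1}F)\}^{1/2}.$$

**Proposition 5.1.** *In the basic case, let $R$ consist of blocks of fixed size $b\ge2$ with common correlation $r\in(0,1)$. Fix $\tau_0>0$, let $\rho=1$ and $q_j=1-\epsilon$, and assume (C3). Using $V_0=\tau_0R^2+R$, define*

$$\kappa:=\frac{\sigma_{\rm ldsc}}{\sigma_{\rm rss}},\qquad \epsilon_*:=\frac{2\zeta\sqrt{\kappa^2-1}}{\sigma^*(R-I)},\qquad y:=\min(\epsilon/\epsilon_*,1).$$

*Then*

$$\frac{\Lambda}{2\zeta\sigma_{\rm rss}}=(\kappa-\kappa^{-1})\,y+\sqrt{1-(1-\kappa^{-2})\,y^2}+o(1).\tag{5.1}$$

The advantage of RSS is thus entirely gone at $\epsilon_*$, a finite multiple of $p^{-1/2}$. Table 1 evaluates these limiting formulas. In this example the advantage at stake is modest for 250,000 individuals and grows with the study.

**Table 1.** Lengths of 95% intervals for $h$, with $p=10^6$, $b=50$, $r=0.5$ and $h=0.5$.

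| $n$ | RSS, known overlaps | LD score regression | $\epsilon_*$ |
|---|---|---|---|
| 250,000 | 0.023 | 0.025 | 0.3% |
| 1,000,000 | 0.012 | 0.021 | 1.0% |
| 2,000,000 | 0.008 | 0.020 | 2.0% |

## 5.2. An example that no diagnostic can detect

Take $p=10^6$, $n=250{,}000$ and Markov LD with $r_{j,j+1}^2=0.8$. Let every SNP be measured on 99% of the sample. Let $\mathbf s$ alternate in sign, and put $w=0.005$. Appendix A.6 constructs the following two scenarios.

- All SNPs are measured on the same people, and $\boldsymbol\beta\sim\mathcal N\{\mathbf 0,(w/n)R^{-1}D_sRD_sR^{-1}\}$. By (4.3), the expected PVE is 0.34.
- Odd and even SNPs lack nearly disjoint sets of people, and $\boldsymbol\beta\sim\mathcal N\{\mathbf 0,(w/n)R^{-1}\}$. The expected PVE is 0.02.

The summary data have exactly the same distribution in both. The example relies on strong dependence between neighboring effects, which the basic prior of Section 3 excludes.

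## 5.3. What to release

Much of the loss can be avoided without publishing any overlaps. Define a *null GWAS* to be a draw from $\mathcal N\{\mathbf 0,\Omega(Q)\}$ that is independent of $\mathbf z$. To the accuracy of model (2.1), a consortium obtains one by rerunning its analysis on a simulated noise phenotype. It adds one number per SNP.

**Proposition 5.2.** *Assume (C1)–(C3) and $G(\boldsymbol\tau_0)\succeq0$. If a fixed number $m$ of independent null GWAS are also observed, then*

$$\Lambda\le(1+o(1))\,2\zeta\sigma_{\rm rss}\sqrt{1+1/m}.$$

One extra column therefore replaces the worst-case variance factor $b$ of Proposition 3.4 by at most two.

# 6. Discussion

Zhu and Stephens (2017) identified pairwise overlaps as the information their likelihood would need for data on different individuals. Our results show that per-SNP sample sizes cannot replace that information. Under the conditions of Proposition 3.3(b), the best valid analysis discards every product of distinct statistics. This gives LD score regression an exact optimality property, although for efficient weights and not for the diagonal weights in common use.

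The lower bounds of Section 3 persist when an independent sparse component with a fixed distribution is added to $\boldsymbol\beta$, as in the mixture prior used with RSS. Adding the same independent vector under two hypotheses cannot make them easier to distinguish. We do not claim that the bounds remain sharp in that case.

Our guarantees are uniform over designs. If missingness is known to be independent across SNPs, or nested, then the sample sizes determine the overlaps and the difficulty disappears. We have not reanalyzed the height data, and our results do not show that any published interval is wrong. They show when the precision of such an interval must rest on assumptions beyond the sample sizes.

# Appendix A: Proofs

## A.1. Preliminaries

Write TV for total variation distance.

**Lemma A.1.** *Suppose that two priors are supported on $\{\psi\le\psi_0\}$ and $\{\psi\ge\psi_1\}$, where $\psi_0<\psi_1$, and give data distributions $P_0$ and $P_1$. Every valid interval contains $[\psi_0,\psi_1]$ with $P_0$-probability at least $0.95-\mathrm{TV}(P_0,P_1)$. In particular, $\mathrm{TV}(P_0,P_1)<0.95$ implies $\Lambda\ge\psi_1-\psi_0$.*

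*Proof.* The lower endpoint exceeds $\psi_0$ with $P_0$-probability at most 0.025. The upper endpoint is below $\psi_1$ with $P_1$-probability at most 0.025, and hence with $P_0$-probability at most $0.025+\mathrm{TV}(P_0,P_1)$. ∎

**Lemma A.2.** *Let $\boldsymbol\xi$ be standard normal, and let $H$ be symmetric with $\|H\|\to0$ and $\frac12\|H\|_F^2\to v^2<\infty$. Then $\boldsymbol\xi^\top H\boldsymbol\xi-\operatorname{tr}H$ converges in distribution to $\mathcal N(0,4v^2)$, and*

$$\mathrm{TV}\{\mathcal N(\mathbf 0,I),\mathcal N(\mathbf 0,I+H)\}\to2\Phi(v/2)-1 .$$

*Proof.* Let $h_i$ be the eigenvalues of $H$. The centered form is distributed as $\sum h_i(\xi_i^2-1)$, and $\sum|h_i|^3\to0$. Lyapunov's theorem gives the first claim, or Chebyshev's inequality if $v=0$. The log likelihood ratio is

$$Z=\tfrac12\sum_i\Big\{\frac{h_i}{1+h_i}\xi_i^2-\log(1+h_i)\Big\}.$$

By the first claim and a Taylor expansion of its mean, $Z$ converges to $\mathcal N(-v^2/2,v^2)$. The distance equals $\mathrm E(1-e^Z)_+$, the expectation of a bounded continuous function, and so has the stated limit. ∎

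Under (C1)–(C3), implied constants depend only on $C$, $d$ and $\mathbf a$, unless marked by a subscript. We use the following facts.

The entries of $\Omega(Q)$ are at most $2|r_{jk}|$ in absolute value. Hence $\|G_i\|_\infty$ and $\|V_0\|_\infty$ are $O(1)$, and $\|G_i\|_F=O(\sqrt p)$. The norms $\sigma$ and $\sigma^*$ are dual to each other, and both are comparable to $\|\cdot\|_F$. For $A\in\mathcal A$ we have $\|\mathbf a\|^2=\langle A,G(\mathbf a)\rangle$, so $\sigma(A)$ is at least a constant times $p^{-1/2}$.

Let $\mathcal D:=\{\Omega(Q)-\Omega(Q'):Q,Q'\in\mathcal Q_\rho\}$. By (2.3), every $\Delta\in\mathcal D$ satisfies

$$\Delta_{jj}=0,\qquad|\Delta_{jk}|\le4u_{jk},\qquad\|\Delta\|=O(\bar\epsilon).\tag{A.1}$$

Consequently, with $V$ ranging over the covariances in the parameter set,

$$\nu:=\sup_V\|V_0^{-1/2}(V-V_0)V_0^{-1/2}\|=O(\delta+\bar\epsilon)\to0 .\tag{A.2}$$

## A.2. Proof of Proposition 3.1

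*Duality.* The set $\mathcal K:=\mathcal D+\{F:\sigma^*(F)\le2\zeta\}$ is compact, convex and symmetric, with nonempty interior. It is the unit ball of a norm whose dual norm is $\operatorname{osc}+2\zeta\sigma$. By (C1), $G(\mathbf t)\mapsto\mathbf a^\top\mathbf t$ is a well-defined linear functional on the span of the $G_i$. Its extensions to all symmetric matrices are the maps $\langle A,\cdot\rangle$ with $A\in\mathcal A$. The Hahn–Banach theorem gives

$$\omega=\max\{\mathbf a^\top\mathbf t:G(\mathbf t)\in\mathcal K\}.\tag{A.3}$$

Elements of $\mathcal D$ have zero diagonal. So $G(\mathbf t)\in\mathcal K$ implies $\sum_jG(\mathbf t)_{jj}^2=O(1)$, and hence $\|\mathbf t\|=O(p^{-1/2})$. It follows that $\omega\asymp p^{-1/2}$.

*Lower bound.* Suppose that

$$G(\mathbf t)=\Omega(Q)-\Omega(Q')+F,\qquad Q,Q'\in\mathcal Q_\rho,\qquad\sigma^*(F)\le2\zeta.\tag{A.4}$$

Fix $x\in(0,1)$, and compare the parameter values

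$$\big(\boldsymbol\tau_0,\;xQ+(1-x)Q'\big)\quad\text{and}\quad\big(\boldsymbol\tau_0+x\mathbf t,\;Q'\big).$$

Both are in the parameter set for large $p$, because $\delta\sqrt p\to\infty$. Their covariances differ by $xF$, and $\|F\|=O(p^{-1/2}+\bar\epsilon)\to0$. Whiten by the first covariance and apply Lemma A.2 along subsequences. By (A.2), the distance between the two distributions is at most $2\Phi(x\zeta)-1+o(1)$, which is eventually below 0.95. Lemma A.1 gives $\Lambda\ge x\,\mathbf a^\top\mathbf t$. Now take $\mathbf t$ optimal in (A.3) and let $x\uparrow1$. The first assertion of Lemma A.1 gives the statement about random lengths.

*Upper bound.* Let $A$ attain (3.2), and put $H:=V_0^{1/2}AV_0^{1/2}$, so that $\|H\|_F=O(p^{-1/2})$. Obtain $H'$ by setting to zero the eigenvalues of $H$ that exceed $\sqrt{\nu/p}$ in absolute value. The absolute values of the removed eigenvalues sum to at most $\|H\|_F^2/\sqrt{\nu/p}=O\{(\nu p)^{-1/2}\}$. Put $A':=V_0^{-1/2}H'V_0^{-1/2}$ and

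$$\hat\psi:=\mathbf a^\top\boldsymbol\tau_0+\mathbf z^\top A'\mathbf z-\langle A',V_0\rangle .$$

By (A.2), $\langle A-A',V-V_0\rangle=O(\sqrt{\nu/p})$. Hence, uniformly over the parameter set,

$$\mathrm E\hat\psi-\psi=\langle A,\Omega(Q)-\Omega(Q_0)\rangle+o(p^{-1/2}).$$

The bias therefore lies in a known interval of length $\operatorname{osc}(A)+o(p^{-1/2})$.

The variable $(\hat\psi-\mathrm E\hat\psi)/\sigma(A)$ is a centered quadratic form in a standard normal vector. Its matrix $V^{1/2}A'V^{1/2}/\sigma(A)$ has spectral norm $O(\sqrt\nu)$, and its variance is at most $(1+\nu)^2$. Fix $x>1$. Lemma A.2, applied along subsequences of parameter values, shows that each of its tails beyond $\pm x\zeta$ has probability at most $\Phi(-x\zeta)+o(1)$, uniformly. This is eventually below 0.025. Thus $\Lambda\le\operatorname{osc}(A)+2x\zeta\sigma(A)+o(p^{-1/2})$. Let $x\downarrow1$. ∎

## A.3. Proof of Proposition 3.2

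The first lemma supplies designs with prescribed differences in overlap.

**Lemma A.3.** *Let $U$ be symmetric, with zero diagonal and $\sum_k|U_{jk}|\le\epsilon_j$ for all $j$. There are $Q,Q'\in\mathcal Q_\rho$ with $q_{jk}-q'_{jk}=q_jq_kU_{jk}$ for all $j,k$. In particular, $\Omega(Q)-\Omega(Q')=R\circ U$.*

*Proof.* Let $W$ be symmetric and entrywise nonnegative, with zero diagonal and $\sum_kW_{jk}\le1-q_j$. Let each unordered pair $\{j,k\}$ fail with probability $W_{jk}/(1+W_{jk})$. Let each SNP $j$ fail with probability $1-q_j\prod_k(1+W_{jk})$. This is a probability, since

$$q_j\prod_k(1+W_{jk})\le q_je^{1-q_j}\le1 .$$

Take all failures independent, and measure SNP $j$ when neither it nor any pair containing it fails. Then $j$ is measured with probability $q_j$. The events for distinct SNPs $j$ and $k$ share only the pair $\{j,k\}$, so both are measured with probability $q_jq_k(1+W_{jk})$.

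Apply this to the entrywise positive and negative parts of $U/\rho$. Mix each resulting design with $Q_0$, with weights $\rho$ and $1-\rho$. ∎

Let $A_S$ attain $\sigma_S$, and put $F_S:=2V_0A_SV_0$, so that $\sigma^*(F_S)=\sigma_S$. Let $P_S$ be the map that sets the entries outside $S$ to zero.

**Lemma A.4.** *The following hold uniformly in $S$.*

*(i) $\sigma_S\asymp p^{-1/2}$. There is $\mathbf c\in\mathbb R^d$ with $P_SF_S=P_SG(\mathbf c)$, $\mathbf a^\top\mathbf c=\sigma_S^2$ and $\|\mathbf c\|=O(1/p)$.*

*(ii) For each $\eta>0$, some $B\in\mathcal A$ supported on $S$ has $\|B-A_S\|_F\le\eta p^{-1/2}$ and $\|B\|_\infty=O_\eta(1/p)$.*

*Proof.* For $\mathbf v\in\mathbb R^d$, let $D(\mathbf v):=\operatorname{diag}\{L(L^\top L)^{-1}\mathbf v\}$. Then $\langle D(\mathbf v),G_i\rangle=v_i$. By (C1), the entries of $D(\mathbf v)$ are $O(\|\mathbf v\|/p)$. Since $D(\mathbf a)\in\mathcal A$, we get $\sigma_S=O(p^{-1/2})$. The reverse bound holds for every member of $\mathcal A$.

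The Lagrange condition for $A_S$ is $P_SF_S=P_SG(\mathbf c)$ for some $\mathbf c$. Its inner product with $A_S$ gives $\sigma_S^2=\mathbf a^\top\mathbf c$. Its diagonal, together with (C1), gives $\sqrt{p/C}\,\|\mathbf c\|\le\|F_S\|_F=O(p^{-1/2})$. This proves (i).

On the symmetric matrices supported on $S$, the map $\mathcal T(A):=2P_S(V_0AV_0)$ is self-adjoint. Its spectrum lies in a fixed interval $[m_0,m_1]\subset(0,\infty)$. Therefore

$$A_S=m_1^{-1}\sum_{l\ge0}(\mathrm{id}-\mathcal T/m_1)^l\,P_SG(\mathbf c).$$

Let $B_0$ be the sum of the first $N$ terms. Then $\|B_0-A_S\|_F\le(1-m_0/m_1)^N\|A_S\|_F$. Also $\|B_0\|_\infty=O_N(1/p)$, because $\|\mathcal T(A)\|_\infty\le2\|V_0\|_\infty^2\|A\|_\infty$ and $\|G(\mathbf c)\|_\infty=O(1/p)$.

Put $v_i:=\langle A_S-B_0,G_i\rangle$ and $B:=B_0+D(\mathbf v)$, so that $B\in\mathcal A$. Since $\|\mathbf v\|=O(\sqrt p\,\|A_S-B_0\|_F)$, the correction $D(\mathbf v)$ has entries $O(1/p)$ and Frobenius norm $O(\|A_S-B_0\|_F)$. Choosing $N$ large in terms of $\eta$ proves (ii). ∎

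*Part (a).* Take $B$ from Lemma A.4. Then $\sigma(B)\le(1+O(\eta))\sigma_S$. By (A.1),

$$\operatorname{osc}(B)\le4\sum_{j\ne k}|B_{jk}|u_{jk}=O_\eta(1)\max_{(j,k)\in S,\,j\ne k}u_{jk}=o(p^{-1/2}).$$

Apply Proposition 3.1, and let $\eta\downarrow0$.

*Part (b).* Put $\tilde F:=2V_0BV_0$ and $E:=P_{S^c}\{G(\mathbf c)-\tilde F\}$. Then $\|E\|_\infty=O_\eta(1/p)$. By Lemma A.4(i),

$$G(\mathbf c)-E=F_S+P_{S^c}(\tilde F-F_S).$$

Hence $\sigma^*\{G(\mathbf c)-E\}\le(1+C_1\eta)\sigma_S$ for a constant $C_1$. Put $\mu:=2\zeta/\{(1+C_1\eta)\sigma_S\}$, which is $O(\sqrt p)$.

Define $U_{jk}:=\mu E_{jk}/r_{jk}$ outside $S$, and $U_{jk}:=0$ on $S$. Outside $S$ we have $u_{jk}>0$ and $1/|r_{jk}|\le\epsilon_j/u_{jk}$. Therefore

$$\sum_k|U_{jk}|\le\epsilon_j\,\frac{O_\eta(1)}{\sqrt p\,\min_{(i,l)\notin S}u_{il}}\le\epsilon_j$$

for large $p$. (If $S$ contains all pairs, then $U=0$.) Lemma A.3 gives $\mu E=\Omega(Q)-\Omega(Q')$, where $Q$ and $Q'$ agree on $S$.

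Thus (A.4) holds with $\mathbf t=\mu\mathbf c$, and $\mathbf a^\top\mathbf t=2\zeta\sigma_S/(1+C_1\eta)$. The two parameter values compared after (A.4) have the same overlaps on $S$, so revealing those overlaps does not change the argument. Let $x\uparrow1$ and $\eta\downarrow0$. ∎

## A.4. Proof of Proposition 3.3

Part (a) is Proposition 3.2 with $S$ containing all pairs.

For part (b), let $S_0$ be the diagonal. The regression estimator is $\sum_j(A_{S_0})_{jj}(z_j^2-1/q_j)$. It is unbiased, and by (A.2) its variance is $(1+o(1))\sigma_{\rm ldsc}^2$ uniformly. Lemma A.4(ii), with $\eta$ arbitrary, gives $\|A_{S_0}\|=o(p^{-1/2})$. Lemma A.2 then gives uniform asymptotic normality, and hence the upper bound.

For the lower bound, choose $\gamma\to\infty$ such that $\sqrt p\,\epsilon_j\ge\gamma$ for all but $o(p)$ exceptional SNPs. Let $S$ consist of the diagonal, the pairs with $|r_{jk}|<\gamma^{-1/2}$, the pairs involving an exceptional SNP, and the published pairs. Outside $S$ we have $\sqrt p\,u_{jk}\ge\sqrt\gamma$. By Proposition 3.2(b), it suffices to show that $\sigma_S\ge(1-o(1))\sigma_{S_0}$.

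Condition (C4) and the bound $\|\bar R^4\|_\infty\le C^4$ give

$$\|P_{S\setminus S_0}\bar R^4\|_F=o(\sqrt p).\tag{A.5}$$

Take $\mathbf c$ and $B$ from Lemma A.4 for the set $S_0$. Put $\tilde F:=2V_0BV_0$ and $F':=P_SG(\mathbf c)+P_{S^c}\tilde F$. Then

$$F'-F_{S_0}=P_{S\setminus S_0}\{G(\mathbf c)-\tilde F\}+P_{S_0^c}(\tilde F-F_{S_0}).$$

Since $\bar R$ has unit diagonal, $\bar R\le\bar R^2\le\bar R^4$ entrywise. So the entries of $V_0$ are bounded in absolute value by a constant times those of $\bar R^2$. As $B$ is diagonal, the entries of $G(\mathbf c)-\tilde F$ are bounded by $O_\eta(1/p)$ times those of $\bar R^4$.

By (A.5), the first term above has Frobenius norm $o(p^{-1/2})$. The second has norm $O(\eta p^{-1/2})$. Hence $\sigma^*(F')\le\{1+O(\eta)+o(1)\}\sigma_{S_0}$. Finally,

$$\sigma_{S_0}^2=\mathbf a^\top\mathbf c=\langle A_S,G(\mathbf c)\rangle=\langle A_S,F'\rangle\le\sigma_S\,\sigma^*(F').$$

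Letting $\eta\downarrow0$ completes the proof. ∎

*Verification of (C4).* For dense blocks the sum in (C4) is eventually zero. For Markov LD, $(\bar R^4)_{jk}$ is a sum over chains $j,i_1,i_2,i_3,k$. A chain whose farthest point lies $l$ positions outside the interval between $j$ and $k$ contributes at most $|r_{jk}|\bar r^{2l}$. There are at most $(1+|j-k|+2l)^3$ such chains. Thus

$$(\bar R^4)_{jk}=O_{\bar r}\{(1+|j-k|)^3|r_{jk}|\}.$$

When $|r_{jk}|<g$ we have $r_{jk}^2\le g\,\bar r^{|j-k|}$, so the sum in (C4) is $O_{\bar r}(gp)$.

## A.5. Proof of Proposition 3.4

The lower bound follows from the definition of $\sigma_S$. Both inverse variances add over blocks, so it suffices to treat one block. Let its eigenvalues be $\lambda_i$, with $\lambda_1$ the largest. Since $\lambda/(1+\tau_0\lambda)$ increases with $\lambda$,

$$2\sigma_{\rm rss}^{-2}=\sum_i\frac{\lambda_i^2}{(1+\tau_0\lambda_i)^2}\le\frac{b\lambda_1^2}{(1+\tau_0\lambda_1)^2}.$$

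The diagonal choice $A=I/\operatorname{tr}R^2$ gives

$$2\sigma_{\rm ldsc}^{-2}\ge\frac{(\sum_i\lambda_i^2)^2}{\sum_i\lambda_i^2(1+\tau_0\lambda_i)^2}\ge\frac{\lambda_1^2}{(1+\tau_0\lambda_1)^2}.$$

This proves the upper bound.

For an exchangeable block of size $b$, that choice of $A$ is optimal by symmetry and convexity. As $\tau_0\to\infty$, the ratio of variances then tends to $b\sum\lambda_i^4/(\sum\lambda_i^2)^2$. This tends to $b$ as the common correlation tends to one. ∎

## A.6. Proof of Proposition 4.1

Put $q:=1-\epsilon$, $T:=T(R)$ and $K:=K(R)$. Taking $\mathbf s=\mathbf 1$ gives $K\ge1$. Averaging over uniform signs gives $T\ge\operatorname{tr}R^{-1}\ge2p$. The whitened data are

$$\mathbf y:=R^{-1/2}\mathbf z\sim\mathcal N(\boldsymbol\theta,\Gamma),\qquad\boldsymbol\theta:=\sqrt nR^{1/2}\boldsymbol\beta,\qquad\Gamma:=R^{-1/2}\Omega(Q)R^{-1/2},$$

and $\psi=\|\boldsymbol\theta\|^2/n$.

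*Upper bound.* We use the following inequality [Nesterov (1998)]: if $Z\succeq0$ and $Y$ is a correlation matrix, then

$$\langle Z,Y\rangle\le\frac\pi2\max_{\mathbf s\in\{-1,1\}^p}\mathbf s^\top Z\mathbf s .$$

We have $Q/q^2=\mathbf 1\mathbf 1^\top+(\epsilon/q)Y$, where $Y$ is the correlation matrix of the measurement indicators (take $Y=I$ if $\epsilon=0$). Hence

$$\Gamma-I=(\epsilon/q)R^{-1/2}(R\circ Y)R^{-1/2}\succeq0 .$$

For $P\succeq0$, the matrix $Z=R\circ(R^{-1/2}PR^{-1/2})$ is positive semidefinite, and $\mathbf s^\top Z\mathbf s=\langle P,M_s\rangle$. Since $q\ge1/2$, the inequality gives $\langle P,\Gamma-I\rangle\le\pi\epsilon\max_{\mathbf s}\langle P,M_s\rangle$. Taking $P=I$, and then $P$ of rank one, yields

$$\operatorname{tr}(\Gamma-I)\le\pi\epsilon T,\qquad\|\Gamma\|\le1+\pi\epsilon K .$$

The estimator $(\|\mathbf y\|^2-p)/n$ therefore has bias between $0$ and $\pi\epsilon T/n$. Its variance is

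$$\frac{4\boldsymbol\theta^\top\Gamma\boldsymbol\theta+2\|\Gamma\|_F^2}{n^2}\le\frac{4(1+\pi\epsilon K)}{n}+\frac{2(\sqrt p+\pi\epsilon T)^2}{n^2}.$$

Chebyshev's inequality, together with the trivial interval $[0,1]$, gives the upper bound.

*A family of designs.* Fix $\mathbf s$ and $0\le w\le\epsilon/2$, and put $u:=2q^2w\le\epsilon$. Divide the sample into four groups:

- a fraction $u$ lacks the SNPs with $s_j=1$;
- a fraction $u$ lacks the SNPs with $s_j=-1$;
- a fraction $\epsilon-u$ lacks all SNPs;
- the remaining fraction $1-\epsilon-u\ge0$ is complete.

Then $q_{jk}=q$ if $s_j=s_k$, and $q_{jk}=q-u$ otherwise. The whitened noise covariance is

$$\Gamma_w=q^{-1}I+w(M_s-I).$$

It suffices to prove a lower bound for each of the three terms in (4.1).

*First term.* Take $w=0$. Compare $\boldsymbol\theta=\mathbf 0$ with $\boldsymbol\theta$ uniform on $\{-x,x\}^p$, where $px^2=\min(\sqrt p,n)$. The chi-squared divergence of the mixture from the null is

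$$\cosh(qx^2)^p-1\le e^{px^4/2}-1\le e^{1/2}-1 .$$

So $\mathrm{TV}<1/2$, and Lemma A.1 gives $\Lambda_{\rm fix}\ge\min(1,\sqrt p/n)$.

*Second term.* Take $w=\epsilon/2$, and let $\mathbf s$ attain $K$. Since $q^{-1}\ge1+\epsilon$, the largest eigenvalue $\lambda$ of $\Gamma_w$ is at least $1+\epsilon K/2$. Compare two vectors $\boldsymbol\theta$ pointing along its eigenvector, with lengths $\sqrt n$ and $\sqrt n-\min(\sqrt\lambda,\sqrt n)$. Then $\mathrm{TV}\le2\Phi(1/2)-1<1/2$, and the targets differ by at least $\min(1,\sqrt{\lambda/n})$. Lemma A.1 applies again.

*Third term.* Assume $\epsilon>0$. If $T\le10^4K$, then $\min(1,\epsilon T/n)\le100\min(1,\sqrt{\epsilon K/n})$, and the preceding bound suffices.

Otherwise, let $\mathbf s$ attain $T$ and put $w:=\min\{\epsilon/2,\,n/(2T)\}$. Compare the two scenarios

$$\boldsymbol\theta\sim\mathcal N(\mathbf 0,wM_s),\ \ \Gamma=\Gamma_0;\qquad\qquad\boldsymbol\theta\sim\mathcal N(\mathbf 0,wI),\ \ \Gamma=\Gamma_w .$$

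In both, $\mathbf y\sim\mathcal N(\mathbf 0,\,q^{-1}I+wM_s)$. These are the scenarios of Section 5.2.

In the first, $\|\boldsymbol\theta\|^2/w$ has mean $T$ and variance $2\|M_s\|_F^2\le2KT\le2\cdot10^{-4}T^2$. It lies in $[0.9T,1.1T]$ with probability at least 0.98. In the second, it has mean $p\le T/2$ and variance $2p\le T\le10^{-4}T^2$. It is at most $0.6T$ with probability at least 0.99.

Condition each prior on its event. Both are then supported on $\psi\le1.1wT/n<1$, and their data distributions are within 0.03 in total variation. Lemma A.1 gives

$$\Lambda_{\rm fix}\ge0.3\,wT/n=0.15\min(1,\epsilon T/n).\qquad∎$$

## A.7. Proofs of Propositions 5.1 and 5.2

*Proposition 5.1.* Conditions (C1), (C2) and (C4) hold. Since $\|\Omega(Q_0)-R\|=O(\epsilon)$, replacing $V_0$ by $\tau_0R^2+R$ changes $\omega$ by a factor $1+o(1)$.

Both $\mathcal D$ and $\sigma^*$ are then invariant under the permutations of SNPs that preserve $R$. By convexity, we may average the element of $\mathcal D$ in (A.3) over these permutations. The average has the form $x(R-I)$, and (2.3) gives $|x|\le\epsilon/(1-\epsilon)^2$. Once $b\epsilon\le1$, all such $x$ occur, because the missing sets within a block can be identical or disjoint. Thus

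$$\omega=(1+o(1))\max\big\{t:\ \sigma^*\{tR^2-x(R-I)\}\le2\zeta\text{ for some }|x|\le\epsilon\big\}.$$

Let $\varrho$ be the absolute cosine between $R^2$ and $R-I$ in the inner product that defines $\sigma^*$. It does not depend on $p$. It is less than one because the matrices are not proportional. It is positive because their inner product is a positive multiple of

$$\{1+\tau_0(1+(b-1)r)\}^{-2}-\{1+\tau_0(1-r)\}^{-2}\ne0 .$$

Put $t':=t/(2\zeta\sigma_{\rm rss})$ and $x':=|x|\,\sigma^*(R-I)/(2\zeta)$. With the better sign of $x$, the constraint is $t'^2-2\varrho t'x'+x'^2\le1$. Its largest solution is

$$t'=\varrho x'+\sqrt{1-(1-\varrho^2)x'^2}.$$

This increases until $x'=\varrho/\sqrt{1-\varrho^2}$, where it attains its maximum $(1-\varrho^2)^{-1/2}$. Applying Proposition 3.3(b) with $\epsilon=p^{-1/4}$ identifies this maximum as $\kappa$. The best permitted value is therefore $x'=y\sqrt{\kappa^2-1}$, and substitution gives (5.1). ∎

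*Proposition 5.2.* Let $A$ attain $\sigma_{\rm rss}$. By Lemma A.4(i), $A=\frac12V_0^{-1}G(\mathbf c)V_0^{-1}$, so $\|A\|=O(1/p)$. With null GWAS $\mathbf z_1,\dots,\mathbf z_m$, the estimator

$$\mathbf z^\top A\mathbf z-\frac1m\sum_{l=1}^m\mathbf z_l^\top A\mathbf z_l$$

is unbiased for $\psi$ under every design.

Since $G(\boldsymbol\tau_0)\succeq0$, (A.2) shows that the covariance $\Sigma$ of each of these $m+1$ vectors satisfies $\Sigma\preceq(1+\nu)V_0$. Hence $\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\le(1+\nu)\|V_0^{1/2}AV_0^{1/2}\|_F$. The variance is therefore at most $(1+\nu)^2(1+1/m)\sigma_{\rm rss}^2$. Apply Lemma A.2 to the stacked vector, as in the upper bound of Appendix A.2. ∎

## A.8. Whole numbers of individuals

Assume (C1)–(C3), with $\rho=1$, each $nq_j$ an integer, and $p=O(n)$. Then restricting to designs realized by $n$ individuals leaves $\Lambda/\omega\to1$ unchanged.

Only the lower bound needs proof. Given $Q\in\mathcal Q$, draw $n$ independent measurement patterns from its design. Each empirical fraction $\hat q_{jk}$ has mean $q_{jk}$ and variance at most $2\bar\epsilon/n$. For each $j$, restore the sample size $nq_j$ by changing $n|\hat q_{jj}-q_j|$ indicators. This moves $\hat q_{jk}$ by at most $|\hat q_{jj}-q_j|+|\hat q_{kk}-q_k|$. The resulting $\tilde Q\in\mathcal Q$ satisfies

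$$\mathrm E\|\Omega(\tilde Q)-\Omega(Q)\|_F^2=O(\bar\epsilon\,\|R\|_F^2/n)=o(1).$$

So each of the two designs compared after (A.4) can be replaced by one realized by $n$ individuals, changing its covariance by $o(1)$ in Frobenius norm. By Lemma A.2, this changes the total variation distance by $o(1)$. ∎
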